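# A Sharp Threshold for the Size of Fréchet Sample Mean Sets of Erdős–Rényi Graphs under the Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong law of Ginestet (2012) treats the Fréchet sample mean of graphs as a set, because a small sample may have more means than members. We study how far this phenomenon extends for random samples. Take $n$ independent uniformly distributed graphs on $N$ labelled vertices, with $n$ even and $n/N\to\alpha\in(0,\infty)$, and consider their Fréchet means of a fixed order $r>1$ under the Hamming distance. If $\alpha<\sqrt2/\pi$, then with high probability there are $\exp\{(C_\alpha+o(1))N^{3/2}\}$ means, for an explicit $C_\alpha>0$. If $\alpha>\sqrt2/\pi$, then with high probability there is exactly one. Neither the threshold nor $C_\alpha$ depends on $r$. The same transition occurs, at an explicit location, for noisy copies of a fixed graph with flip probability $1/2-O(n^{-1/2})$. In particular, it occurs for laws whose theoretical mean is unique.

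## 1. Introduction

An average is meant to be simpler than the data. The mean of Fréchet (1948), which minimizes the sum of the $r$th powers of the distances to a sample, need not have this property. Ginestet (2012) exhibited two graphs with four means, and was thereby led to a set-valued strong law of large numbers. In this paper we ask how large the mean set of a typical sample of graphs is, and how many observations are needed before it becomes a single graph.

Set-valued strong laws go back to Ziezold (1977) and Sverdrup-Thygeson (1981). They have since been strengthened by Schötz (2022), Evans and Jaffe (2024) and Jaffe (2024), while Blanchard and Jaffe (2025) recover the whole theoretical mean set by relaxation. These results keep the space fixed and let the sample size grow. On a finite space of graphs with a unique theoretical mean, they imply that the sample mean is eventually unique, but they do not say when.

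More is known about particular metrics. Under the Hamming distance, the means of order one are given by majority rule (Banks and Carley, 1994). Meyer (2022) studied inhomogeneous Erdős–Rényi graphs on a fixed vertex set, and identified a mean of order two with the majority graph for large samples. For arbitrary samples, computing a mean of rational order $r>1$ is NP-hard (Chen, Hermelin and Sorge, 2019). Feng, Tang and Hu (2026) described the theoretical mean set of an Erdős–Rényi graph under a Laplacian distance. For polytope norms, Talbut, McCormack and Monod (2026) characterized the sample size from which the mean is unique with positive probability. To our knowledge, neither the number of Hamming sample means of order $r>1$ nor a threshold for their uniqueness was previously known.

Here we obtain both, for even sample sizes $n$ proportional to the number $N$ of vertices, and for edge noise at or near $1/2$. For uniform graphs, the number of means is exponential in $N^{3/2}$ when $n/N$ tends to a positive limit below $\sqrt2/\pi\approx0.450$. It equals one when the limit is finite and above this value. Both statements hold with high probability. Thus the set-valued formulation cannot be dispensed with below the threshold, even for typical samples, and this lower bound on the sample size has the best possible constant.

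The nearest analogue lies outside statistics. Random integer partitioning has a phase with exponentially many perfect solutions and a phase with an essentially unique optimum (Borgs, Chayes and Pittel, 2001). Its constrained version also has a boundary governed by a linear relaxation (Borgs, Chayes, Mertens and Pittel, 2004). Our problem has a growing number of constraints. Below the threshold we therefore use the Fourier and second moment methods developed for random discrepancy by Potukuchi (2018), Hoberg and Rothvoss (2019) and Franks and Saks (2020). Above the threshold, the difficulty is that the data are discrete, so that exact ties are not excluded by genericity. We first show that the mean set has bounded diameter, and then remove the remaining ties by a switching argument.

Section 2 explains the origin of the threshold, and Section 3 sets up the model. Section 4 counts the means below the threshold. Section 5 proves uniqueness above it.

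## 2. Motivating Example: Ties Between Graphs

The example of Ginestet (2012) consists of the two paths with edge sets $\{12,23,34\}$ and $\{12,34,41\}$. They disagree on two pairs of vertices. All four ways of resolving these disagreements minimize the sum of the distances, and so give means of order one. For $r>1$, only the two graphs equidistant from the paths remain optimal. More generally, two graphs at an even distance $k$ have $2^k$ means of order one, and $\binom{k}{k/2}$ means of each order $r>1$.

This suggests the following heuristic. A mean of order $r>1$ follows the majority wherever there is one, and uses the tied pairs to equalize its distances to the observations. For $n$ uniform graphs with $m=\binom N2$ pairs of vertices, about $k=m\sqrt{2/(\pi n)}$ pairs are tied. The untied pairs create an imbalance between the $n$ distances, which is a vector of length about $\frac12\sqrt{nm}$. The tied pairs can move the vector of distances by about $\frac12k\sqrt{2/\pi}$ in a typical direction. The two lengths agree when

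$$n\approx\frac2\pi\sqrt m\approx\frac{\sqrt2}{\pi}N.$$

This calculation concerns only approximate balance. Statements about exact minimizers require the arguments that follow.

## 3. Fréchet Sample Means of Noisy Graphs

### 3.1. The Model

We identify a simple graph on $N$ labelled vertices with a vector $x\in\{-1,1\}^m$, where $m=\binom N2$, and write $d$ for the Hamming distance. Let $X_1,\dots,X_n$ be independent copies of a fixed graph $G_0$, in which each coordinate is flipped independently with probability $p\le1/2$. Put $q=1-p$. This is the centred Erdős–Rényi model of Lunagómez, Olhede and Wolfe (2021). By symmetry we may take $G_0=(1,\dots,1)$. For a fixed $r>1$, the sample mean set is

$$\widehat\Theta_n^r:=\operatorname*{argmin}_{x\in\{-1,1\}^m}\sum_{i=1}^nd(x,X_i)^r.$$

When $p=1/2$ the observations are uniform. When $p<1/2$ the theoretical mean is $\{G_0\}$, because moving a coordinate of $x$ away from $G_0$ makes $d(x,X_1)$ stochastically strictly larger.

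For a pair of vertices $e$, define the *column* $V_e=(X_{1e},\dots,X_{ne})$ and its sum $S_e$. The pair is *tied* if $S_e=0$. Let $K$ be the set of tied pairs and $k=|K|$. For even $n$, put

$$\bar k:=\mathbb E k=m\binom n{n/2}(pq)^{n/2},\qquad \rho_N:=\frac{\sqrt{2\pi pq\,nm}}{\bar k}.$$

We make the following assumption throughout.

**(A)** As $N\to\infty$, the sample size $n=n_N$ is even and tends to infinity, $p=p_N\le1/2$ is bounded away from zero, and $\rho_N\to\rho\in[0,\infty)$.

Constants $c,C>0$ do not depend on $N$ and may change from line to line. "With high probability" (whp) means with probability tending to one. Norms, and error terms for vectors, are Euclidean unless indicated otherwise. The letter $g$ denotes a standard normal variable.

Since $c\sqrt{nm}\le\bar k\le m/\sqrt n$, assumption (A) implies

$$n\le C\sqrt m,\qquad cn^{3/2}\le\bar k=o(m),\qquad k=(1+o(1))\bar k\quad\text{whp}.\tag{1}$$

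### 3.2. Medians and Their Imbalance

Write $d_i(x)=d(x,X_i)$ and $\mathbf d(x)=(d_1(x),\dots,d_n(x))$. Flipping coordinate $e$ of $x$ adds $x_eV_e$ to $\mathbf d(x)$. A *median* is a graph with $x_e=\operatorname{sgn}S_e$ for all $e\notin K$. The medians are exactly the minimizers of $\sum_id_i(x)$. Their common average distance is

$$\bar d=\tfrac12\Big(m-n^{-1}\sum_e|S_e|\Big)=(p+o(1))m\quad\text{whp}.$$

Let $H=\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projection $\Pi$. Let $D_i$ count the untied pairs on which $X_i$ opposes the majority, and put $b=2\Pi D$. For a median $x$, set $u(x)=\sum_{e\in K}x_eV_e$. Then

$$\mathbf d(x)=D+\tfrac12\big(k\mathbf 1-u(x)\big)=\bar d\,\mathbf 1+\tfrac12\big(b-u(x)\big).\tag{2}$$

**Lemma 1.** *With high probability,*

$$\|b\|=(1+o(1))\sqrt{4pq\,nm}=(\rho+o(1))\sqrt{2/\pi}\;k,$$

*and $a:=b/\|b\|$ satisfies $\|a\|_\infty=o(1)$. Moreover, whp each of $b$ and $-b$ has at least $n/8$ coordinates exceeding $\sqrt{4pqm}$.*

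*Proof.* We have $b=\sum_eW_e$, where $W_e=-\operatorname{sgn}(S_e)\Pi V_e$ and $\operatorname{sgn}0=0$. These vectors are iid and lie in $H$. Their coordinates are bounded and exchangeable, and $\|W_e\|^2=(n-S_e^2/n)1_{\{S_e\ne0\}}$. Hence they are centred, with covariance $(4pq+o(1))\Pi$. It follows that

$$\mathbb E\|b\|^2\sim4pq\,nm,\qquad\operatorname{Var}\|b\|^2\le C(mn^2+m^2n),\qquad\mathbb E\|b\|_4^4\le Cnm^2.$$

This gives the first two claims. The pair $(b_1,b_2)/\sqrt{4pqm}$ converges in law to two independent standard normals. Since $\mathbb P(g>1)>1/8$, exchangeability and Chebyshev's inequality give the last claim. ∎

We normalize the criterion by setting

$$\phi(t)=\frac{|t|^r}{r(r-1)(pm)^{r-2}},\qquad\Phi(y)=\sum_i\phi(y_i),\qquad F(x)=\Phi(\mathbf d(x)).$$

The *means* are the minimizers of $F$. The function $\phi$ is strictly convex, and at points $t=(p+o(1))m$,

$$\phi'(t)\ge cm,\qquad\phi''(t)=1+o(1),\qquad|\phi'''(t)|\le C/m.\tag{3}$$

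By (1), (2) and Lemma 1, whp this range contains all coordinates of the distance vectors of all medians. We write $\phi'(y)$ for the vector $(\phi'(y_i))_i$.

### 3.3. Balanced Columns

Let $V$ be uniform on $\{-1,1\}^n\cap H$. Its covariance is $\sigma^2\Pi$, with $\sigma^2=n/(n-1)$. Given $K$, the tied columns are independent copies of $V$, and are independent of the untied columns.

One can generate $V$ by drawing a uniform perfect matching of $\{1,\dots,n\}$ and giving each matched pair the values $(1,-1)$ or $(-1,1)$ independently. Thus

$$M(z):=\mathbb E\exp\Big(\sum_iz_iV^{(i)}\Big)=\mathbb E\prod_{\{i,j\}\text{ matched}}\cosh(z_i-z_j),\qquad z\in\mathbb C^n,\tag{4}$$

where $V^{(i)}$ denotes the $i$th coordinate. In particular,

$$M(y)\le\exp(\|y\|^2),\qquad y\in\mathbb R^n.\tag{5}$$

We also need a standard rounding fact, in the manner of Beck and Fiala (1981). For any family of columns and any $\xi_e\in[-1,1]$, there are random signs $x_e$ such that

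$$\mathbb E\sum_e(x_e-\xi_e)V_e=0,\qquad\mathbb E\Big\|\sum_e(x_e-\xi_e)V_e\Big\|^2\le n^2.\tag{6}$$

Indeed, a vertex of the polytope of coefficient vectors with the same weighted sum has at most $n$ fractional coordinates. These can be rounded independently and without bias.

For $\beta\ge0$, define

$$\psi(\beta)=\mathbb E[g\tanh\beta g],\qquad\eta(\beta)=\mathbb E\log(2\cosh\beta g)-\beta\psi(\beta).$$

The function $\psi$ increases continuously and strictly from $0$ to $\sqrt{2/\pi}$. The number $\eta(\beta)$ is the expected entropy of a sign with mean $\tanh\beta g$, so it is positive.

**Lemma 2.** *Fix $\beta\ge0$ and $\kappa\in(0,1]$, and let $K'$ consist of the first $\lfloor\kappa k\rfloor$ tied pairs. With high probability, at least $\exp\{(\eta(\beta)-o(1))\kappa k\}$ sign vectors on $K'$ satisfy*

$$\sum_{e\in K'}x_eV_e=\kappa k\,\psi(\beta)\,a+o(k).$$

*Also, $k^{-1}\sum_{e\in K}f(\langle a,V_e\rangle)\to\mathbb Ef(g)$ in probability, for every fixed Lipschitz function $f$.*

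*Proof.* Condition on $K$ and the untied columns, and suppose that (1) and Lemma 1 hold. Couple $V$ with a vector $\xi$ of independent uniform signs, by reversing $|\sum_i\xi_i|/2$ randomly chosen majority signs. Then $\mathbb E\|V-\xi\|^2\le2\sqrt n$. By exchangeability,

$$\mathbb E\langle y,V-\xi\rangle^2\le\frac{2\sqrt n}{n-1}\qquad\text{for every unit vector }y\in H.$$

Hence $\langle a,V\rangle$ converges in law to $g$. The last assertion follows from (5) and Chebyshev's inequality.

For $f(t)=\tanh\beta t$, Taylor expansion in the coordinate $\xi_i$ gives

$$\mathbb E[\xi_if(\langle a,\xi\rangle)]=a_i\,\mathbb Ef'(\langle a,\xi\rangle)+O(a_i^2).$$

Since $\mathbb Ef'(g)=\psi(\beta)$, the coupling yields $\mathbb E[f(\langle a,V\rangle)V]=\psi(\beta)a+o(1)$.

Given the columns, draw $x$ from the product measure $\nu$ with means $f(\langle a,V_e\rangle)$. The vectors $x_eV_e$ are iid with squared norm $n$. Their sum is therefore whp equal to $\kappa k\psi(\beta)a+o(k)$, because $\sqrt{nk}=o(k)$. Also, $-\log\nu(x)$ is a sum of iid terms with bounded variance and mean $\eta(\beta)+o(1)$.

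So whp a set of $\nu$-measure at least $1/2$ consists of vectors that have the required sum and have mass at most $\exp\{-(\eta(\beta)-o(1))\kappa k\}$. This gives the count. ∎

## 4. Exponentially Large Fréchet Sample Mean Sets

For $0\le\rho<1$, define

$$s(\rho):=\eta(\beta),\qquad\text{where }\psi(\beta)=\rho\sqrt{2/\pi}.$$

This function is continuous and positive, with $s(0)=\log2$.

**Theorem 1.** *Assume (A) with $\rho<1$, and fix $r>1$. Then*

$$\frac{\log|\widehat\Theta_n^r|}{\bar k}\to s(\rho)\qquad\text{in probability}.$$

*With high probability, every mean is a median whose distances to the $n$ observations differ from one another by at most $2$.*

Lemma 2 supplies many approximately balanced medians. To make them exactly optimal, we set aside $\ell:=2\lceil n^{7/5}\rceil=o(\bar k)$ tied pairs. We show that these can absorb a given small error, unless parity forbids it.

Let $\Lambda$ be the lattice of integer vectors in $H$ whose coordinates all have the same parity. Let $\Lambda_0=2\mathbb Z^n\cap H$. Since $[\Lambda:\Lambda_0]=2$, we have $[\Lambda_0:2\Lambda]=2^{n-2}$. Write $P_j$ for the law of the sum of $j$ independent copies of $V$. For even $j$, this law is supported on $\Lambda_0$.

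**Lemma 3.** *Uniformly over even $j\in[\ell/4,\ell]$ and $w\in\Lambda_0$ with $\|w\|\le2n$,*

$$P_j(w)=(1+o(1))\,\frac{\operatorname{covol}(\Lambda_0)}{(2\pi\sigma^2j)^{(n-1)/2}}\exp\Big(-\frac{\|w\|^2}{2\sigma^2j}\Big).$$

*Proof.* We need two estimates on $M$. The first is that, for $z\in\mathbb C^n$ with $\sum_iz_i=0$ and $\|z\|$ below a small absolute constant,

$$M(z)=\exp\Big\{\frac{\sigma^2}2\sum_iz_i^2+O(\|z\|_4^4)\Big\}.\tag{7}$$

To see this, put $\tau_i=\tanh z_i$, and let $\mathsf e_l$ be the elementary symmetric polynomials. Then

$$M(z)=\prod_i\cosh z_i\cdot\sum_{l\ge0}c_l\,\mathsf e_{2l}(\tau),\qquad c_l=\mathbb E\big[V^{(1)}\cdots V^{(2l)}\big].$$

Here $(-1)^lc_l$ is the probability that $\{1,\dots,2l\}$ is matched within itself. So $c_1=-1/(n-1)$ and $|c_l|\le(2l/n)^l$. We have $|\sum_i\tau_i|\le C\|z\|_3^3$, and

$$\Big|\prod_i(1+\zeta\tau_i)\Big|\le\exp\Big\{|\zeta|\Big|\sum_i\tau_i\Big|+\tfrac12|\zeta|^2\|\tau\|^2\Big\}.$$

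Cauchy's estimate on the circle $|\zeta|=\sqrt l/\|z\|$ gives $|c_l\mathsf e_{2l}(\tau)|\le(C\|z\|^2/n)^l$. Also, since $\|z\|_3^6\le\|z\|^2\|z\|_4^4$,

$$c_1\mathsf e_2(\tau)=\frac{\sum_iz_i^2}{2(n-1)}+O(\|z\|_4^4).$$

Taking logarithms and using $\|z\|^4\le n\|z\|_4^4$ proves (7).

Let $\Lambda_0^*=\Pi(\pi\mathbb Z^n)$, which is $2\pi$ times the dual lattice of $\Lambda_0$. The second estimate is that, for each $\varepsilon>0$, there is $c_\varepsilon>0$ such that

$$|M(\mathrm i\theta)|\le1-c_\varepsilon\qquad\text{if }\theta\in H\text{ and }\operatorname{dist}(\theta,\Lambda_0^*)\ge\varepsilon.\tag{8}$$

By (4), $|M(\mathrm i\theta)|\le\mathbb Ee^{-Y/2}$, where $Y$ is the sum of $\sin^2(\theta_i-\theta_l)$ over the matched pairs. For each $l$ we have $\sum_i\sin^2(\theta_i-\theta_l)\ge4\varepsilon^2/\pi^2$, so $\mathbb EY\ge2\varepsilon^2/\pi^2$. Two given disjoint pairs are both matched with probability $1/\{(n-1)(n-3)\}$, so $\mathbb EY^2\le\mathbb EY+3(\mathbb EY)^2$. The Paley–Zygmund inequality now gives (8).

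Put $h=w/(\sigma^2j)$, so that $\|h\|=O(n^{-2/5})$. Fourier inversion over the Voronoi cell $\mathcal T$ of $\Lambda_0^*$, which contains the unit ball of $H$, gives

$$P_j(w)=\frac{\operatorname{covol}(\Lambda_0)}{(2\pi)^{n-1}}\int_{\mathcal T}M(h+\mathrm i\theta)^j\,e^{-\langle h,w\rangle-\mathrm i\langle\theta,w\rangle}\,d\theta.$$

The prefactor is $1/\operatorname{vol}(\mathcal T)$. By (5), $|M(h+\mathrm i\theta)-M(\mathrm i\theta)|=o(1)$ uniformly in $\theta$. Hence the region $\|\theta\|>\varepsilon$ contributes at most $e^{-c\ell}$. This is negligible, since the claimed main term is at least $e^{-Cn\log n}$.

On $\|\theta\|\le\varepsilon$, equation (7) and $j\|h\|^4=o(1)$ show that the integrand is

$$\exp\Big\{-\frac{\|w\|^2}{2\sigma^2j}-\frac{\sigma^2j}2\|\theta\|^2+o(1)+O(j\|\theta\|_4^4)\Big\}.$$

Let $\theta=\Pi\mathbf g/(\sigma\sqrt j)$, with $\mathbf g$ standard normal in $\mathbb R^n$. Since $\mathbb P(\|\theta\|\le\varepsilon)\to1$, it remains to show that

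$$\mathbb E\big[\exp(Cj\|\theta\|_4^4);\ \|\theta\|\le\varepsilon\big]\le1+o(1).$$

The average of the coordinates of $\mathbf g$ is independent of $\theta$, and we may restrict it to $[-1,1]$ at the cost of a factor $1+o(1)$. Then $\|\mathbf g\|_\infty\le2\varepsilon\sqrt j$. Since $\|\Pi\mathbf g\|_4\le2\|\mathbf g\|_4$, for small $\varepsilon$ the restricted expectation is at most

$$\mathbb E\big[e^{Cg^4/j};|g|\le2\varepsilon\sqrt j\big]^n\le\Big(1+\frac Cj\,\mathbb E\big[g^4e^{4C\varepsilon^2g^2}\big]\Big)^n=1+o(1).\qquad∎$$

**Lemma 4.** *Let $V_1,\dots,V_\ell$ be independent copies of $V$. Uniformly over $w\in\Lambda_0$ with $\|w\|\le2n$,*

$$\mathbb P\Big(\sum_ex_eV_e=w\text{ for some signs }x_e\ \Big|\ \sum_eV_e\in w+2\Lambda\Big)\to1.$$

*Proof.* Let $Z$ count the solutions. Classifying pairs of solutions by the number $j$ of their disagreements gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{j\text{ even}}2^{-\ell}\binom\ell j\frac{P_j(0)P_{\ell-j}(w)}{P_\ell(w)^2}.$$

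Write $j=\ell(1-\tau)/2$. The terms with $|\tau|>1/2$ contribute at most $2e^{-\ell/8+Cn\log n}=o(1)$. For the other terms, Lemma 3 bounds the last fraction by

$$(1+o(1))\,2^{n-1}\exp\{n\tau^2+4n^2|\tau|/\ell\}.$$

Under the binomial weights, $\sqrt\ell\,\tau$ is sub-Gaussian. As $n/\ell\to0$ and $n^2/\ell^{3/2}\to0$, the exponential factor, which is at least one, has mean $1+o(1)$. The even values of $j$ carry half of the weight. Therefore

$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge(1-o(1))2^{-(n-2)}.$$

The event $Z>0$ is contained in the conditioning event, whose probability we compute with the characters of $\Lambda_0/2\Lambda$. A nontrivial character has a frequency $\theta\in H$ with all differences $\theta_i-\theta_l$ in $(\pi/2)\mathbb Z$, but not all in $\pi\mathbb Z$. So $\operatorname{dist}(\theta,\Lambda_0^*)>1$. By (8), the conditioning event has probability $2^{-(n-2)}(1+O(2^ne^{-c\ell}))$, and the lemma follows. ∎

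*Proof of Theorem 1.* The distance vectors of the medians lie in a single coset $\mathcal C$ of $\Lambda$. Choose, by a fixed rule, a minimizer $y^\star$ of $\Phi$ on $\mathcal C$. The coordinates of any such minimizer differ by at most $2$. Otherwise, moving two units from the largest coordinate to the smallest would reduce $\Phi$. In particular, $\|\Pi y^\star\|\le\sqrt n$.

By (3), $\Phi(y^\star)\le n\phi(\bar d)+Cn$. By convexity, every non-median has

$$F(x)\ge n\phi(\bar d)+\phi'(\bar d)\ge n\phi(\bar d)+cm.$$

So if some median has distance vector $y^\star$, then the means are exactly the medians whose distance vectors minimize $\Phi$ on $\mathcal C$.

*Lower bound.* Fix $\kappa\in(\rho,1)$. Split $K$ into its first $\lfloor\kappa k\rfloor$ elements $K_1$, its last $\ell$ elements $K_3$, and the remainder $K_2$. By Lemmas 1 and 2, whp there is a family $\mathcal S$ of at least $\exp\{(\kappa s(\rho/\kappa)-o(1))k\}$ sign vectors on $K_1$ with $\sum_{K_1}x_eV_e=b+o(k)$.

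By (5) and the covariance of $V$, we have $\mathbb E|\langle y,V\rangle|\ge c$ for all unit vectors $y\in H$. Symmetrization and contraction give, conditionally on $K$,

$$\mathbb E\sup_{y\in H,\ \|y\|=1}\Big|\sum_{e\in K_2}\big(|\langle y,V_e\rangle|-\mathbb E|\langle y,V\rangle|\big)\Big|\le C\sqrt{nk}=o(k).$$

The convex set $\{\sum_{K_2}\xi_eV_e:|\xi_e|\le1\}$ has support function $\sum_{K_2}|\langle y,V_e\rangle|$. So whp it contains the centred ball of radius $ck$ in $H$. By (6), each member of $\mathcal S$ extends to $K_2$ in such a way that $\|\sum_{K_1\cup K_2}x_eV_e-b\|\le n$. These choices do not involve the columns in $K_3$.

By (2), a further extension to $K_3$ has distance vector $y^\star$ exactly when

$$\sum_{e\in K_3}x_eV_e=w:=b-2\Pi y^\star-\sum_{e\in K_1\cup K_2}x_eV_e.$$

We have $\|w\|\le2n$. Since $y^\star\in\mathcal C$, we also have $w\in\sum_{K_3}V_e+2\Lambda\subset\Lambda_0$.

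Condition on $K$, on the columns outside $K_3$, and on the class of $\sum_{K_3}V_e$ modulo $2\Lambda$. This determines $\mathcal C$, $y^\star$ and every $w$. By Lemma 4 and Markov's inequality, whp at least half of the members of $\mathcal S$ extend to medians with distance vector $y^\star$. Letting $\kappa\uparrow1$ proves the lower bound. The second assertion of the theorem also follows.

*Upper bound.* We now know that whp every mean is a median with $\|u(x)-b\|\le2\sqrt n$. Choose $\beta$ with $\psi(\beta)=\rho\sqrt{2/\pi}$. Summing $\exp\{\beta\langle a,u(x)\rangle\}$ over all medians gives

$$|\widehat\Theta_n^r|\le e^{-\beta(\|b\|-2\sqrt n)}\prod_{e\in K}2\cosh(\beta\langle a,V_e\rangle)=\exp\{(s(\rho)+o(1))k\},$$

by Lemmas 1 and 2. ∎

## 5. Unique Fréchet Sample Means

**Theorem 2.** *Assume (A) with $\rho>1$, and suppose that $\liminf n/N>0$. For every fixed $r>1$,*

$$\mathbb P\big(|\widehat\Theta_n^r|=1\big)\to1.$$

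These hypotheses are in force until the end of the proof. With (1), they give $m\asymp n^2$ and $\bar k\asymp n^{3/2}$. They also give $(4pq)^{n/2}\ge c$, so that $p\to1/2$.

We use three classical results.

* (Erdős, 1945.) A sum of $j$ independent uniform signs, with coefficients of modulus at least one, lies in a given interval of length $L$ with probability at most $C(L+1)/\sqrt j$.
* (Erdős and Rado, 1960.) A family of more than $j!\,(l-1)^j$ sets of size $j$ contains $l$ sets whose pairwise intersections all coincide.
* (Talagrand, 1995.) A convex $L$-Lipschitz function $f$ of independent uniform signs satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le C\exp(-ct^2/L^2)$.

### 5.1. The Mean Set Has Bounded Diameter

For a small constant $c_0>0$, let $\mathcal Y$ be the set of integer vectors $y\in[m/4,3m/4]^n$ such that $\|\Pi y\|\le\sqrt{nm}$, and such that $y_i-y_j\ge c_0n$ for some $\lfloor n/10\rfloor$ disjoint pairs $(i,j)$.

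**Lemma 5.** *With high probability, every mean $x$ is a median and satisfies $\mathbf d(x)\in\mathcal Y$.*

*Proof.* Put $b'=\frac12(1-1/\rho)b$, so that $\|b'\|\asymp n^{3/2}$. Let $\Gamma(x)=\sum_id_i(x)-n\bar d$. This is at least the number of untied pairs on which $x$ opposes the majority. With $B(t)=\phi(t)-\phi(\bar d)-\phi'(\bar d)(t-\bar d)$, we have

$$F(x)=n\phi(\bar d)+\phi'(\bar d)\Gamma(x)+\sum_iB(d_i(x)).$$

Here $B(t)\ge c(t-\bar d)^2$ on $[0,m]$, and $B(t)=(\frac12+o(1))(t-\bar d)^2$ when $t-\bar d=o(m)$.

Lemma 2, with $\kappa=1$ and $\beta\to\infty$ sufficiently slowly, provides a median with $u=b/\rho+o(k)$. Comparison with this median shows that every mean satisfies $\Gamma(x)\le Cn$ and $\|\mathbf d(x)-\bar d\mathbf 1\|\le Cn^{3/2}=o(m)$. The sharper estimate of $B$ then gives

$$\|\mathbf d(x)-\bar d\mathbf 1\|\le(1+o(1))\|b'\|.$$

Given $V_e$, the variables $\langle W_f,V_e\rangle$ with $f\neq e$ are independent and centred. They are bounded by $n$ and have variance at most $2n$. Bernstein's inequality therefore gives $\max_e|\langle b,V_e\rangle|\le n^{3/2}\log n$ whp. By Lemmas 1 and 2,

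$$\langle\mathbf d(x),a\rangle\ge\tfrac12\|b\|-\tfrac12\sum_{e\in K}|\langle a,V_e\rangle|-Cn\log n=(1-o(1))\|b'\|.$$

The last two displays imply

$$\mathbf d(x)=\bar d\mathbf 1+b'+o(n^{3/2}).$$

With Lemma 1, this gives $\mathbf d(x)\in\mathcal Y$. It also gives $\phi'(\mathbf d(x))=\phi'(\bar d)\mathbf 1+b'+o(n^{3/2})$. If $x$ opposed the majority at an untied pair $e$, then flipping $e$ would change $F$ by

$$x_e\langle\phi'(\mathbf d(x)),V_e\rangle+O(n)\le-\phi'(\bar d)+o(n^2)<0,$$

which is impossible. ∎

The next two lemmas expose one observation at a time. Let $R_i=\{e:|S_e-X_{ie}|\ge3\}$. Let $\mathcal F_i$ be generated by the observations other than $X_i$, together with the coordinates of $X_i$ outside $R_i$. It determines $K$, the tied columns, the set of medians, and $D_l$ for every $l\ne i$.

Given $\mathcal F_i$, the variable $D_i$ is a constant plus a sum $Z_i$ of $|R_i|$ independent Bernoulli variables, each with parameter $p$ or $q$. Each pair belongs to $R_i$ with probability $1-o(1)$. Hence $|R_i|\ge m/2$ except with probability $e^{-cm}$. This bound remains true given $K$ and the tied columns, provided that $k\le2\bar k$.

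Call an index $i$ *crowded* for $x$ if the value $d_i(x)$ occurs more than $\log n$ times in $\mathbf d(x)$. The next proof counts graphs that are stable under single flips, as Bray and Moore (1980) did for spin glasses.

**Lemma 6.** *For every $A>0$ there is an integer $t$ such that, with high probability:*

1. *any two means with $\|\mathbf d(x)-\mathbf d(x')\|_1\le An$ satisfy $d(x,x')\le t$;*
2. *every mean has at most $n/100$ crowded indices.*

*Proof.* Condition on $K$, with $k\le2\bar k$. Constants may depend on $A$, but not on $t$.

When $|R_i|\ge m/2$, the atoms of $D_i$ given $\mathcal F_i$ are at most $C/n$. Given the tied columns, the largest atom $\pi_i$ of $(D_1,\dots,D_i)$ thus satisfies $\pi_i\le(C/n)\pi_{i-1}+e^{-cm}$. Hence every atom of $D$ is at most $(C/n)^n$.

For $y\in\mathcal Y$, define

$$Q(y)=\{e\in K:|\langle\phi'(y),V_e\rangle|\le C'n\},$$

where $C'$ is a large constant. Suppose that the conclusion of Lemma 5 holds, and that $x'$ is a mean with $\|\mathbf d(x')-y\|_1\le An$. Optimality under a single flip gives $x'_e\langle\phi'(y),V_e\rangle\ge-C(1+A)n$. Therefore

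$$x'_e=\operatorname{sgn}\langle\phi'(y),V_e\rangle\qquad\text{for all }e\in K\setminus Q(y).\tag{9}$$

Given the tied columns, at most $2^{|Q(y)|}$ graphs can then be means with distance vector $y$. By (2), each of them prescribes the value of $D$. So for any event $\mathcal E$ determined by the tied columns,

$$\mathbb P\big(\mathcal E,\ \text{Lemma 5 holds},\ \text{some mean has distance vector }y\big)\le(C/n)^n\,\mathbb E\big[2^{|Q(y)|}1_{\mathcal E}\big].\tag{10}$$

Choose a set $I$ of $n/2$ indices that avoids the pairs witnessing $y\in\mathcal Y$. We claim that, for all $e\in K$ and $v\in\{-1,1\}^I$,

$$\mathbb P\big(e\in Q(y),\ V_e|_I=v\big)\le Cn^{-1/2}2^{-n/2}.\tag{11}$$

Take independent uniform signs $\xi$. Reveal the sum on each witnessing pair, and all the remaining coordinates. This decides the event $\{\xi|_I=v,\ \sum_i\xi_i=0\}$, whose probability is at most $Cn^{-1/2}2^{-n/2}$.

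Independently of $\xi|_I$, at least $n/40$ witnessing pairs have sum zero, except with probability $e^{-cn}$. Each of these contributes to $\langle\phi'(y),\xi\rangle$ an independent sign with coefficient at least $cn$. By Erdős's inequality, $|\langle\phi'(y),\xi\rangle|\le C'n$ then has conditional probability at most $Cn^{-1/2}$. Dividing by $\mathbb P(\sum_i\xi_i=0)\ge cn^{-1/2}$ proves (11). In particular,

$$\mathbb E2^{|Q(y)|}\le(1+Cn^{-1/2})^k\le C^n.$$

In dimension $n'\le n$, the number of integer vectors of squared norm at most $2nm$ is at most

$$e^{2n}\Big(\sum_{l\in\mathbb Z}e^{-l^2/m}\Big)^{n'}\le e^{2n}(Cn)^{n'}.\tag{12}$$

Every $y\in\mathcal Y$ is within distance $\sqrt{2nm}$ of $l\mathbf 1$ for an integer $l\in[0,m]$. Hence $|\mathcal Y|\le(Cn)^n$.

For assertion 1, let $\mathcal E$ be the event that some signed sum of more than $t$ columns indexed by $Q(y)$ has $\ell_1$ norm at most $An$. By (9), a counterexample with $\mathbf d(x)=y$ implies $\mathcal E$. If $\zeta_i$, $i\in I$, are independent sums of $j$ uniform signs, then

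$$\mathbb P\Big(\sum_{i\in I}|\zeta_i|\le An\Big)\le e^{An}\prod_{i\in I}\mathbb Ee^{-|\zeta_i|}\le e^{An}(3/\sqrt j)^{n/2}.$$

Summing over supports and signs, and using (11), we obtain

$$\mathbb E\big[2^{|Q(y)|}1_{\mathcal E}\big]\le C^n\sum_{j>t}\binom kj(4Cn^{-1/2})^j\,e^{An}(3/\sqrt j)^{n/2}\le C^nt^{-n/4}.$$

For large $t$, the sum of (10) over $\mathcal Y$ tends to zero.

For assertion 2, put $j=\lceil n/100\rceil$. A vector in $\mathcal Y$ with at least $j$ crowded indices is specified by $j$ of these indices, a list of at most $n/\log n$ crowded values, the assignment of those values, and the other $n-j$ coordinates. By (12), the number of such vectors is at most

$$2^n(m+1)^{1+n/\log n}(n/\log n)^j\,e^{2n}(Cn)^{n-j}\le(Cn)^n(\log n)^{-n/100}.$$

Summing (10) over them, with $\mathcal E$ the certain event, completes the proof. ∎

Fix an ordering of all graphs, and let $x^*$ be the first minimizer of $F$ among the medians. Define

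$$\gamma_i=\max_{x\text{ median}}\big\{8|d_i(x)-d_i(x^*)|-(F(x)-F(x^*))\big\}\ge0.$$

We bound these quantities by a discrete form of the covariance identity of Stein (1981).

**Lemma 7.** *The random variables $n^{-1}\sum_i\gamma_i$ are bounded in probability.*

*Proof.* Fix $i$, condition on $\mathcal F_i$, and write $Z=Z_i$. For a median $x$ we have $d_i(x)=Z+v(x)$, where $v(x)$ equals $-u_i(x)/2$ plus an $\mathcal F_i$-measurable constant. For $j\in\mathbb Z$, let $x^j$ be the first median minimizing

$$\sum_{l\ne i}\phi(d_l(x))+\phi(j+v(x)),$$

and put $v_j=v(x^j)$. Then $x^Z=x^*$. Strict convexity of $\phi$ makes $v_j$ nonincreasing in $j$.

Let $\chi(v)=\phi(Z+16+v)-\phi(Z+v)$. On the event that (3) applies to all medians, $8\le\chi'\le32$ on the interval spanned by the values $v(x)$. If $v(x)\le v_Z$, the optimality of $x^*$ and of $x^{Z+16}$ gives

$$F(x)-F(x^*)\ge F(x)-F(x^{Z+16})\ge\chi(v_{Z+16})-\chi(v(x))\ge8|v(x)-v_Z|-32(v_Z-v_{Z+16}).$$

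The case $v(x)\ge v_Z$ is symmetric, with $x^{Z-16}$. Hence

$$\gamma_i\le32(v_{Z-16}-v_{Z+16}).\tag{13}$$

Write $Z=\sum_{e\in R_i}\xi_e$, with Bernoulli summands. Keeping only the terms with $\xi_e=0$, we have

$$-\operatorname{Cov}(Z,v_Z)=pq\sum_{e\in R_i}\mathbb E[v_{Z-\xi_e}-v_{Z-\xi_e+1}]\ge pq\,\mathbb E\big[(|R_i|-Z)(v_Z-v_{Z+1})\big].$$

The odds of each $\xi_e$ lie in $[\frac12,2]$. So $\mathbb P(Z=j+1)/\mathbb P(Z=j)$ is within a factor $2$ of $(|R_i|-j)/(j+1)$.

Let $E_i$ be the event that $|R_i|\ge m/2$ and $|R_i|/4\le Z\le3|R_i|/4$. In this range, a shift by at most $16$ changes the probability of a value of $Z$ by a bounded factor. Telescoping and applying the Cauchy–Schwarz inequality, we get

$$\mathbb E\big[(v_{Z-16}-v_{Z+16})1_{E_i}\mid\mathcal F_i\big]\le\frac Cm\big|\operatorname{Cov}(Z,v_Z\mid\mathcal F_i)\big|\le\frac Cn\,\mathbb E[u_i(x^*)^2\mid\mathcal F_i]^{1/2}.$$

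After taking expectations and summing over $i$, the right side is at most $Cn^{-1/2}(\mathbb E\|u(x^*)\|^2)^{1/2}$.

Apply (5) with a union bound over the $2^k$ medians and a $\frac12$-net of the unit sphere of size $5^n$. This gives

$$\mathbb E\max_x\|u(x)\|^2\le C\,\mathbb E[k(k+n)]\le Cn^3.$$

The sum is therefore at most $Cn$. Since whp all the $E_i$ and all the inequalities (13) hold, Markov's inequality completes the proof. ∎

Every mean that is a median satisfies $8\|\mathbf d(x)-\mathbf d(x^*)\|_1\le\sum_i\gamma_i$. So Lemmas 5–7 show that the diameter of $\widehat\Theta_n^r$ is bounded in probability.

### 5.2. Breaking the Remaining Ties

We finish with a switching argument, a device familiar from the enumeration of matrices with given margins (McKay, 1984). The next lemma provides many ways to break a tie.

**Lemma 8.** *There is a constant $C_1$ such that the following holds with high probability. For every mean $x$, every $e\in K$ and every set $U$ of at most $n/25$ indices, at least $cn^{3/2}$ pairs $\{i,j\}$ disjoint from $U$ satisfy*

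$$X_{ie}\ne X_{je}\qquad\text{and}\qquad|d_i(x)-d_j(x)|\le C_1\sqrt n.$$

*Proof.* Let $y^0$ minimize $\Phi$ over the convex set

$$\mathcal Z=\Big\{\bar d\mathbf 1+\tfrac12\Big(b-\sum_{f\in K}\xi_fV_f\Big):|\xi_f|\le1\Big\}.$$

Let $y^e$ be the minimizer under the further constraint $\xi_e=0$. Given $K$, the vector $y^e$ is independent of $V_e$.

By (3), we have $\Phi(y)-\Phi(y^0)\ge\frac14\|y-y^0\|^2$ on $\mathcal Z$. By (6), every mean has $F(x)\le\Phi(y^0)+Cn^2$.

Comparison with $\xi=0$ gives $\|y^0-\bar d\mathbf 1\|\le Cn^{3/2}$, and hence $\|\Pi\phi'(y^0)\|\le Cn^{3/2}$. Setting $\xi_e$ to zero moves $y^0$ by a vector in $H$ of length at most $\sqrt n$. So $\Phi(y^e)\le\Phi(y^0)+Cn^2$ as well. By Lemma 5, $\mathbf d(x)\in\mathcal Z$, and it follows that $\|\mathbf d(x)-y^e\|\le Cn$.

For a large constant $C_2$, all but $n/100$ indices therefore satisfy

$$|d_i(x)-y_i^e|\le C_2\sqrt n\qquad\text{and}\qquad|y_i^e-\bar d|\le C_2n.\tag{14}$$

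Sort the indices satisfying the second inequality into at most $3C_2\sqrt n$ bins, according to $\lfloor y_i^e/\sqrt n\rfloor$. The bins do not depend on $V_e$. By (5), whp $|\sum_{i\in B}X_{ie}|\le\sqrt{|B|}\log n$ for every $e$ and every bin $B$. For each $e$, these bounds sum to $o(n)$.

Delete $U$ and the indices violating (14). Let $n_B$ be the smaller of the numbers of positive and negative entries of $V_e$ left in $B$. Then $\sum_Bn_B\ge n/3$, so $\sum_Bn_B^2\ge cn^{3/2}$. Pairs of opposite sign within a bin have the required property, with $C_1=2C_2+1$. ∎

The last lemma will limit the number of ways to restore a tie. Its use follows the stability argument of Palmer and Pond (1979): among many cheap moves, two would combine into an improvement. Put $J=\lceil\log^2n\rceil$.

**Lemma 9.** *Fix $t$ and $C_3$. With high probability, the following holds for all disjoint nonempty sets $T_1,\dots,T_{2J}\subset K$ of size at most $t$, and all choices of signs. Two of the vectors $y_l=\sum_{e\in T_l}\pm V_e$ have inner product less than $-C_3\sqrt n$.*

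*Proof.* Condition on $K$, with $k\le2\bar k$. By (5), whp $|\langle V_e,V_f\rangle|\le\sqrt n\log n$ for all distinct $e,f\in K$. We bound the probability that this holds and the conclusion fails.

There are at most $n^{CJ}$ choices of sets and signs. For each choice, we may replace the columns involved by vectors of independent uniform signs, at the cost of another factor $n^{CJ}$.

Condition on the columns in $T_1,\dots,T_J$, assuming the above bound on their inner products. Then $\|y_l\|^2\ge n/2$ for $l\le J$, and every subsum of $y_1,\dots,y_J$ has squared norm at most $2tJn$. For $l'>J$, consider

$$f_{l'}=\sum_{l\le J}\big(-\langle y_l,y_{l'}\rangle-C_3\sqrt n\big)_+.$$

This is a convex, $C\sqrt{Jn}$-Lipschitz function of the signs forming $y_{l'}$. Each inner product is a sum of independent signs, with coefficients at most $t$ in modulus and variance at least $n/2$. The central limit theorem gives $\mathbb Ef_{l'}\ge cJ\sqrt n$.

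By Talagrand's inequality, $\mathbb P(f_{l'}=0)\le e^{-cJ}$. These $J$ events are conditionally independent. The total probability of failure is thus at most $n^{CJ}e^{-cJ^2}=o(1)$. ∎

*Proof of Theorem 2.* Fix $\varepsilon>0$. By Lemma 7, choose $A$ such that $\sum_i\gamma_i\le An$ with probability at least $1-\varepsilon$ for large $N$. Take $t$ from Lemma 6 and $C_1$ from Lemma 8. Put $L=5C_1\sqrt n$ and $C_3=20C_1$.

For $i\ne j$, call an untied pair $f$ *suitable* for $(i,j)$ if $X_{if}=\operatorname{sgn}S_f=-X_{jf}$. By symmetry, each $f$ is suitable with probability $\frac14+o(1)$. So whp every $(i,j)$ has at least $m/8$ suitable pairs.

Let $\mathcal A$ be the set of samples that have at least two means, satisfy $\sum_i\gamma_i\le An$, and have all the properties shown above to hold whp. On $\mathcal A$, the mean set has diameter at most $t$. It suffices to show that $\mathbb P(\mathcal A)\to0$.

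*The switching.* For each sample in $\mathcal A$, fix two means $x,x'$ and a pair $e\in K$ on which they differ. Let $U$ consist of the indices that are crowded for $x$ or $x'$, or that have $\gamma_i>\log n$. Then $|U|\le n/25$.

From the pairs given by Lemma 8, discard those with $|d_i(x)-d_j(x)|\le2\log^2n$. Since no index involved is crowded, this removes only $O(n\log^3n)$ pairs.

Label each remaining pair so that $d_i(x)>d_j(x)$. Then exchange the names of $x$ and $x'$ if necessary, so that $X_{ie}=-x_e$ and $X_{je}=x_e$. Both $d_i(x)-d_j(x)$ and $d_i(x')-d_j(x')$ lie in $[\log^2n,\ C_1\sqrt n+t]$.

Choose a suitable $f$, and exchange the entries $i$ and $j$ in each of the columns $V_e$ and $V_f$. Each sample in $\mathcal A$ admits at least $cn^{3/2}m$ such switchings. We mark quantities computed from the new sample by a tilde.

*Its effect.* All column sums are preserved. The new sample thus has the same probability and the same medians as the old one. If a median $z$ has $z_e=x_e$, its distance vector is unchanged. If $z_e=-x_e$, then $d_i(z)$ increases by $2$ and $d_j(z)$ decreases by $2$. In that case (3) gives

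$$\widetilde F(z)-F(z)=\omega\,\big(d_i(z)-d_j(z)+2\big)\qquad\text{for some }\omega\in[1,4].\tag{15}$$

Put $\Delta=|d_i(z)-d_i(x)|+|d_j(z)-d_j(x)|$. The quantity (15) is at least $\log^2n-4\Delta$. The definitions of $\gamma_i$ and $\gamma_j$, together with $d(x,x^*)\le t$, give

$$F(z)-F(x)\ge4\Delta-8t-\log n.$$

Hence $\widetilde F(z)>\widetilde F(x)$ whenever $z_e=-x_e$. So the minimizers of $\widetilde F$ among the medians are exactly the old means that agree with $x$ at $e$. By (15), we also have $\widetilde F(x')\le\widetilde F(x)+L$.

*Counting the inverse switchings.* Fix a sample that results from at least one switching, and let $\tilde x$ be its first minimizer among the medians. For every switching leading to this sample, $\tilde x$ is an old mean with unchanged distance vector. Therefore $\tilde{\mathbf d}(\tilde x)\in\mathcal Y$, and both $x$ and $x'$ belong to

$$\mathcal N=\{z\text{ median}:d(z,\tilde x)\le t,\ \widetilde F(z)\le\widetilde F(\tilde x)+L\}.$$

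We claim that $|\mathcal N|\le CJ^t$. Otherwise, the Erdős–Rado theorem gives $2J$ members of $\mathcal N$ that differ from $\tilde x$ on sets $T_0\cup T_l$. Here $T_0,\dots,T_{2J}$ are disjoint, and only $T_0$ may be empty. Put

$$y_l=\sum_{e'\in T_l}\tilde x_{e'}\widetilde V_{e'},\qquad G(y)=\Phi(\tilde{\mathbf d}(\tilde x)+y)-\widetilde F(\tilde x).$$

For distinct $l,l'\ge1$, minimality of $\tilde x$ and Taylor's formula give

$$-2L\le G(y_0+y_l+y_{l'})+G(y_0)-G(y_0+y_l)-G(y_0+y_{l'})=\phi''(\bar d)\langle y_l,y_{l'}\rangle+O(1).$$

The error is bounded because $|\phi'''|\le C/m$ and $\|\tilde{\mathbf d}(\tilde x)-\bar d\mathbf 1\|_1\le n\sqrt m\le Cm$. All these inner products are thus at least $-3L=-15C_1\sqrt n$. Undoing a switching changes each of them by at most $4t$. This contradicts Lemma 9, and proves the claim.

There are consequently at most $CJ^{2t}$ choices for $(x,x')$. There are then at most $t$ choices for $e$, $m$ choices for $f$, and $n$ choices for $j$. Since $x$ and $x'$ were tied before the switching,

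$$\widetilde F(x')-\widetilde F(x)=\big[\phi(\tilde d_i(x'))-\phi(\tilde d_i(x')-2)\big]-\big[\phi(\tilde d_j(x')+2)-\phi(\tilde d_j(x'))\big].$$

By strict convexity, this equation determines the value $\tilde d_i(x')$. The value $\tilde d_i(x)$ is within $t$ of it, and $i$ is not crowded in $\tilde{\mathbf d}(x)=\mathbf d(x)$. So at most $(2t+1)\log n$ choices remain for $i$.

The indices $(e,f,i,j)$ recover the old sample. Counting switchings, weighted by probability, in both directions gives

$$cn^{3/2}m\,\mathbb P(\mathcal A)\le Cnm(\log n)^{4t+1}.$$

Thus $\mathbb P(\mathcal A)\to0$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

Together, the two theorems locate the threshold.

**Corollary.** *Fix $r>1$. Let $n$ be even, with $n/N\to\alpha\in(0,\infty)$ and $\sqrt n(1-2p)\to\lambda\in[0,\infty)$. Put $\alpha^*=(\sqrt2/\pi)e^{-\lambda^2/2}$. If $\alpha<\alpha^*$, then*

$$\frac{\log|\widehat\Theta_n^r|}{N^{3/2}}\to\frac{e^{-\lambda^2/2}}{\sqrt{2\pi\alpha}}\;s(\alpha/\alpha^*)>0\qquad\text{in probability}.$$

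*If $\alpha>\alpha^*$, then $|\widehat\Theta_n^r|=1$ with high probability.*

*Proof.* Stirling's formula gives $\bar k\sim m\sqrt{2/(\pi n)}\,e^{-\lambda^2/2}$. Hence $\rho=\alpha/\alpha^*$, and Theorems 1 and 2 apply. ∎

**Remark 1.** The choice $p=1/2-1/N$ has $\lambda=0$. It has the same threshold $\sqrt2/\pi$ as the uniform law, although its theoretical mean is a single graph for every $N$.

**Remark 2.** The restrictions to $r>1$ and to even $n$ are both needed. For $r=1$ there are $2^k$ means on either side of the threshold. For odd $n\asymp N$ and $p=1/2$, no pair is tied. The proof of Lemma 5, with $b'=b/2$, then shows that whp the majority graph is the only mean. Below the threshold, one further observation therefore turns a single mean into exponentially many.

## 6. Conclusion

Samples with more means than members are typical for Erdős–Rényi graphs with noise near $1/2$, at even sample sizes up to an explicit multiple of the number of vertices. In that range, the tied pairs can equalize the distances to all the observations as far as parity allows, and they can do so in exponentially many ways. At any larger fixed multiple they cannot, and with high probability only one mean survives.

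We have not treated the critical case $\rho=1$, nor sample sizes with $n/N\to\infty$. For fixed $p<1/2$, Theorem 1 applies with $\rho=0$ to even $n\to\infty$ with $n\le(2-\varepsilon)\log N/\log\{1/(4pq)\}$. Theorem 2 does not cover this regime, and we leave its uniqueness threshold open.
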